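# Dynamic Pricing from Sales Fluctuations: Optimal Regret in the Global Shrinkage Model with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the global shrinkage model of Bhuyan et al. (2023), a firm prices $L$ customer segments over $T$ periods. The $n$ customers of a segment share an unobserved Gaussian preference shock with a spatial autoregressive (SAR) structure. Such a shock moves demand exactly as a price change would. We ask how far it can replace price experiments when the customers' own noise has an arbitrary unknown law, different in every segment. Requiring of these laws only a nondegenerate optimal price, we show that the minimax regret is, up to logarithmic factors,
$$nL+n\sqrt{LT}+L\min\{n^{1/3}T^{2/3},\,n\sqrt T\}.$$
The middle term disappears if the scale of the shock in price units is known. The regret is then polylogarithmic in $T$ per unit of market size for all $T\le n$, and the usual $\sqrt T$ rate returns only at $T\approx n^4$. If the scale is unknown and $n\ge L^{3/4}T^{1/4}$, then $L$ unrelated nonparametric demand curves cost no more than a single probit curve. The policy rests on an inequality showing that the sales distribution at one price determines the demand slope up to a sparse error. The lower bound uses rounded valuations to imitate extra noise.

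## 1 Introduction

A firm that posts a price observes the level of demand there, but to improve the price it needs the slope. Learning the slope normally requires posting bad prices, which is why regret of order $\sqrt T$ appears even in two-parameter demand models (Broder and Rusmevichientong, 2012).

The model of Bhuyan et al. (2023) contains a second source of information. In each period, the customers of a segment see the same price and also share one random preference shock. Their analysis integrates this shock out and retains each customer's marginal purchase probability. However, a favorable shock has the same effect on a segment as a discount. The firm never sees the size of this discount, but it knows that the size is Gaussian. We study the following question:

*How much price experimentation can these unobserved discounts replace?*

We answer it without assuming a form for the customers' noise. Bhuyan et al. list non-Gaussian noise as a direction for future work. Here the noise may be discrete, multimodal or heavy-tailed, and its laws in different segments need not be related.

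### 1.1 Streamed Longitudinal Set-up with Unknown Noise

In period $t=1,\dots,T$, the firm posts a price $p_{lt}\in[0,1]$ in each segment $l=1,\dots,L$. Customer $i=1,\dots,n$ of that segment buys if
$$U_{lti}=\alpha_{lt}+\beta p_{lt}+\xi_{lti}\ge 0. \tag{1}$$
Here $\beta<0$. The $\xi_{lti}$ are independent, with an unknown law $F_l$ on $[-\infty,\infty)$. Mass at $-\infty$ represents customers who never buy. The firm observes only the number of sales $Y_{lt}$. A policy chooses prices from past observations, may randomize, and knows $T$.

Taking $F_l=N(\mathbf x_l'\boldsymbol\mu,\sigma^2)$ gives the model of Bhuyan et al. with time-invariant parameters and covariates and equal segment sizes. We work in this stationary setting throughout.

### 1.2 SAR Structure and Regret

The vectors $\boldsymbol\alpha_t=(\alpha_{1t},\dots,\alpha_{Lt})$ are independent over time and independent of the $\xi_{lti}$, with
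$$\boldsymbol\alpha_t\sim N_L\big(\mathbf 0,\ \tau^2(\mathbf I-\rho\mathbf W)^{-2}\big). \tag{2}$$
The network matrix $\mathbf W$ is known, while $\beta,\tau,\rho$ are unknown.

Let $D_l(p)$ be the purchase probability in segment $l$ at price $p$. Let $r_l(p)=pD_l(p)$, and let $p_l^*$ maximize $r_l$ on $[0,1]$. The regret of a policy is
$$\mathcal B=n\,\mathbb E\sum_{t=1}^T\sum_{l=1}^L\big\{r_l(p_l^*)-r_l(p_{lt})\big\}.$$
The benchmark knows the model but not the current shock, as in the marginal model analyzed by Bhuyan et al. Showing the shock to the benchmark would add a term that does not depend on the policy.

### 1.3 Our Contributions and Related Work

Define
$$\Psi_0=1+\min\{(T/n)^{2/3},\sqrt T\},\qquad \Psi=\Psi_0+\sqrt{T/L}.$$
Theorems 3.1 and 3.3 show that the minimax regret is $nL\Psi$ up to logarithmic factors, for all $n,L,T$ and every network. If $\beta/\tau$ and $\rho$ are known, it is $nL\Psi_0$, which has three regimes:

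| Horizon | Minimax regret per segment, up to logarithms |
|---|---|
| $T\le n$ | $n$ |
| $n\le T\le n^4$ | $n^{1/3}T^{2/3}$ |
| $T\ge n^4$ | $n\sqrt T$ |

For comparison, the upper bound stated by Bhuyan et al. for Gaussian noise is of order $nL\sqrt T$ at the best step size. Proposition 3.4 shows that no policy treating the segments separately can beat that order. Our bound is smaller by a polynomial factor once $L$ and $n/T^{1/4}$ are polynomially large, although the noise laws are unknown.

**1) Dynamic pricing with learning.** For unknown demand with a nondegenerate optimal price, the optimal order is $\sqrt T$ up to logarithms (Kleinberg and Leighton, 2003). The rates for smooth multimodal demand also stay above $\sqrt T$ (Wang, Chen and Simchi-Levi, 2021). Logarithmic regret is known for well-separated parametric families (Broder and Rusmevichientong, 2012) and for a known noise law (Javanmard and Nazerzadeh, 2019; Xu and Wang, 2021).

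**2) Substitutes for price experiments.** Chai et al. (2026) obtain regret $T^{3/(2s+1)}$ for an unknown $s$-smooth noise law when diverse, observed features shift valuations by known amounts. Wager and Xu (2021) handle unobserved market-wide shocks by randomizing payments across individuals within a period. Dai, Lin and Slivkins (2026) obtain richer feedback through menus. In our setting the shifts are unobserved, and each segment sees one price per period. We know of no earlier regret bound that exploits the law of an unobserved common shock in this way.

**3) Pooling across markets.** Transfer methods for pricing use similarity between the markets' demand models (Bastani, Simchi-Levi and Zhu, 2022; Bekci, Jasin and Uichanco, 2026). Our segments share only the two numbers that determine the scales of their shocks.

**4) Identification from fluctuations.** A monotone function of a scalar unobservable with known law is identified through its quantiles (Matzkin, 2003). This is the idea behind the limit $n=\infty$ of our problem. Garnier-Brun, Bouchaud and Benzaquen (2022) derive fluctuation–response relations in a different model of consumer demand. For finite $n$, the counts follow a binomial mixture, whose mixing law can be recovered only to limited resolution (Vinayak et al., 2019). Our results determine what this limit costs in revenue.

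**5) Techniques.** The inequality $d_{lk}\ge0$ in Proposition 2.4 is a classical Gaussian gradient bound (see Bakry and Ledoux, 1996). Our contribution there is the bound on $\sum_k\sqrt{d_{lk}}$. We combine it with limited translation (Efron and Morris, 1971), thresholding over $\ell_q$ balls (Donoho and Johnstone, 1994), and Legendre-kernel derivative estimates (Polyak and Tsybakov, 1990). The lower bound combines the uninformative prices of Broder and Rusmevichientong with the classical fact that rounding resembles additive uniform noise (Widrow and Kollár, 2008).

## 2 Proposed Algorithm

### 2.1 Assumptions

Fix known constants $\varepsilon\in(0,1)$, $\kappa>0$ and $0<\underline\gamma<\bar\gamma$. The letters $c,C$ denote positive constants that depend only on these four and may change from line to line.

**Assumption 2.1.** The matrix $\mathbf W$ is symmetric, and $\rho\in[0,\bar\rho]$ for a known $\bar\rho$ with $\bar\rho\|\mathbf W\|\le1-\varepsilon$. Also, $\gamma:=|\beta|/\tau\in[\underline\gamma,\bar\gamma]$.

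**Assumption 2.2.** For each $l$, we have $p_l^*\in(0,1)$ and $r_l(p_l^*)-r_l(p)\ge\kappa(p-p_l^*)^2$ for all $p\in[0,1]$.

### 2.2 Reparameterization

Put $v_l=\|(\mathbf I-\rho\mathbf W)^{-1}\mathbf e_l\|$, which lies in $[1/2,1/\varepsilon]$. Define
$$z_{lt}=\frac{\alpha_{lt}}{\tau v_l},\qquad \gamma_l=\frac{\gamma}{v_l}\in[\varepsilon\underline\gamma,2\bar\gamma],\qquad \zeta_{lti}=-\frac{\xi_{lti}}{\tau v_l}.$$
Each $z_{lt}$ is standard Gaussian, and a sale occurs when $z_{lt}-\gamma_lp_{lt}\ge\zeta_{lti}$. Given the prices and shocks, the counts are independent with
$$Y_{lt}\sim\mathrm{Binomial}\big(n,\ q_l(z_{lt}-\gamma_lp_{lt})\big), \tag{3}$$
where $q_l$ is the distribution function of $\zeta_{lti}$. Every nondecreasing, right-continuous $q_l:\mathbb R\to[0,1]$ with $q_l(-\infty)=0$ arises in this way. We call $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_L)$ the *scale vector*.

### 2.3 Optimal Pricing from Sales Fluctuations

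For each threshold $k=1,\dots,n$, let
$$G_{lk}(p)=\mathbb P(Y_{lt}\ge k\mid p_{lt}=p),\qquad S_{lk}(p)=-G_{lk}'(p).$$
Then $D_l=n^{-1}\sum_kG_{lk}$ and
$$r_l'(p)=\frac1n\sum_{k=1}^n\big\{G_{lk}(p)-pS_{lk}(p)\big\}. \tag{4}$$

**Proposition 2.3.** *There are constants $M\ge\kappa$ and $b>0$, depending only on $\varepsilon,\kappa,\underline\gamma,\bar\gamma$, with the following properties.*

1. *For all $j\ge0$, $|G_{lk}^{(j)}|\le(2\bar\gamma)^j\sqrt{j!}$. The first three derivatives of $r_l$ are bounded by $M$ on $[0,1]$.*
2. *If $p\in[0,1]$ and $|p-p_l^*|\le b$, then $r_l''(p)\le-\kappa$ and $-D_l'(p)\ge\kappa/8$.*
3. *We have $\mathrm{Cov}(\mathbf z_t)\preceq4\varepsilon^{-2}\mathbf I$. There is a known set $\Gamma$ of at most $CT^2$ scale vectors such that every admissible scale vector is within $1/T$ of one of them in sup norm.*

Posting $p$ repeatedly reveals the $G_{lk}(p)$ in (4). The next result relates them to the slopes. Write $\phi,\Phi$ for the standard Gaussian density and distribution function, and $\bar\Phi=1-\Phi$. Let $I(u)=\phi(\Phi^{-1}(u))$, with $I(0)=I(1)=0$.

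**Proposition 2.4 (fluctuation–response inequality).** *For every noise law and every price, the deficits*
$$d_{lk}=I\big(G_{lk}(p)\big)-S_{lk}(p)/\gamma_l$$
*satisfy*
$$d_{lk}\ge0,\qquad \sum_{k=1}^n\sqrt{d_{lk}}\le32\sqrt n. \tag{5}$$

In particular, $\gamma_ln^{-1}\sum_kI(G_{lk}(p))$ is within $C/\sqrt n$ of $-D_l'(p)$. The square roots in (5) say more: only a few thresholds can have a large deficit. Experiments are needed only to correct those few.

### 2.4 Proposed Pricing Policy

Let $C_0$ be a sufficiently large constant, and set
$$K=\lceil C_0\log(3nLT)\rceil,\quad m=\lceil K^{11}\Psi\rceil,\quad \eta=\frac{K^5}{\sqrt m},\quad \theta=\frac\kappa M,\quad a_0=\frac{\kappa}{48\bar\gamma}.$$
Let $\varphi_i$ be the orthonormal Legendre polynomials on $[0,1]$, and put $\chi(p,x)=\sum_{i=0}^{K-1}\varphi_i(p)\varphi_i(x)$.

An *experiment* is a block of $m$ periods in which all prices are independent and uniform on $[0,1]$. It returns
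$$\tilde G_{lk}(p)=\frac1m\sum_{t\in\text{block}}\chi(p,p_{lt})\mathbf 1\{Y_{lt}\ge k\},\qquad \tilde S_{lk}(p)=-\tilde G_{lk}'(p).$$

**Algorithm 1.** Run a pilot experiment. Let $p_l^1$ maximize $p\,n^{-1}\sum_k\tilde G_{lk}(p)$ over $\{0,1/T,\dots,1\}$. Then run the following epochs $j=1,2,\dots$ until time $T$.

1. **Observe fluctuations.** Post the prices $p_l^j$ for $N_j=\lceil m(1+\theta)^j\rceil$ periods. Let $\hat G_{lk}$ be the frequency of $\{Y_{lt}\ge k\}$ in these periods, and put $\hat I_{lk}=I(\hat G_{lk})$.
2. **Experiment twice.** Let $S^{(1)}_{lk}$ and $S^{(2)}_{lk}$ be the two resulting values of $\tilde S_{lk}(p_l^j)$.
3. **Calibrate and pool.** Let $A_l=\{k:\hat I_{lk}\ge a_0\}$. Let $B_l$ consist of the $\lceil|A_l|/2\rceil$ members of $A_l$ with the largest ratios $S^{(1)}_{lk}/\hat I_{lk}$. Put
$$\check\gamma_l=\frac1{|B_l|}\sum_{k\in B_l}\frac{S^{(2)}_{lk}}{\hat I_{lk}},$$
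with $\check\gamma_l=0$ if $B_l$ is empty. Let $\hat{\boldsymbol\gamma}$ be a point of $\Gamma$ nearest to $\check{\boldsymbol\gamma}$ in Euclidean norm.
4. **Shrink.** Let $\hat S_{lk}$ be the point of $[S^{(1)}_{lk}-\eta,\ S^{(1)}_{lk}+\eta]$ nearest to $\hat\gamma_l\hat I_{lk}$.
5. **Take a projected gradient step.** Set
$$\hat g_l=\frac1n\sum_k(\hat G_{lk}-p_l^j\hat S_{lk}),\qquad p_l^{j+1}=\Pi_{[0,1]}\big(p_l^j+\hat g_l/M\big).$$

If the scale vector is known, replace Step 3 by $\hat{\boldsymbol\gamma}=\boldsymbol\gamma$, and replace $\Psi$ by $\Psi_0$ in the definition of $m$.

## 3 Theoretical Results

### 3.1 Upper Bound on Regret

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for all $n,L,T\ge1$, Algorithm 1 satisfies*
$$\mathcal B\le C\,nL\Big(1+\sqrt{T/L}+\min\{(T/n)^{2/3},\sqrt T\}\Big)\log^{12}(3nLT).$$
*If the scale vector is known, the term $\sqrt{T/L}$ can be omitted.*

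For unimodal revenue and a known scale vector, a simpler policy needs no experiments at all.

**Proposition 3.2.** *Suppose in addition that the scale vector is known and that*
$$r_l'(p)(p_l^*-p)\ge\kappa(p-p_l^*)^2\quad\text{for all }l\text{ and }p\in[0,1]. \tag{6}$$
*Start from any prices and run only Steps 1 and 5, with $m=1$ and $\hat S_{lk}=\gamma_l\hat I_{lk}$. Then*
$$\mathcal B\le CL\{n\log(2T)+T\}.$$

Any log-concave noise density with $p_l^*\in(0,1)$ satisfies both (6) and Assumption 2.2, with $\kappa=D_l(1)/2$ (Appendix C.3).

### 3.2 Lower Bound for Every Policy

Below, $\kappa_0>0$ is a constant depending only on $\underline\gamma$ and $\bar\gamma$. Suprema are over all $(\beta,\tau,\rho,F_1,\dots,F_L)$ satisfying Assumptions 2.1 and 2.2.

**Theorem 3.3.** *Let $\kappa\le\kappa_0$. For every $\mathbf W$, all $n,L,T\ge1$ and every policy,*
$$\sup\mathcal B\ge c\,nL\left(1+\sqrt{T/L}+\frac{\min\{(T/n)^{2/3},\sqrt T\}}{\log^6(3T)}\right).$$
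*The first two terms are already necessary when all segments have the same Gaussian noise law. The first and third remain necessary when the policy is told $\beta,\tau,\rho$.*

If $n\ge L^{3/4}T^{1/4}$, then $(T/n)^{2/3}\le\sqrt{T/L}$. In this range, knowing that all segments share one probit demand curve improves the minimax regret by at most a polylogarithmic factor.

### 3.3 Sub-optimality of Unpooled Policies

Call a policy *unpooled* if its price in each segment depends only on that segment's history and on external randomization. The algorithm of Bhuyan et al. is of this kind, since it updates each segment from its own counts.

**Proposition 3.4.** *Let $\kappa\le\kappa_0$. Every unpooled policy has $\sup\mathcal B\ge c\,nL\sqrt T$, even with Gaussian noise. The same bound holds for all policies if the model is enlarged so that the $\gamma_l$ in (3) are unrelated unknown numbers in $[\underline\gamma,\bar\gamma]$.*

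Thus the gain over $nL\sqrt T$ requires both the relation that (2) imposes on the scales and a policy that uses it.

## 4 Outline of Proofs and Main Ideas

### 4.1 Proof Sketch of Theorem 3.1

An experiment of length $m$ estimates each $S_{lk}$ to accuracy $\eta\approx m^{-1/2}$. The fluctuations estimate it with bias $\gamma_ld_{lk}$. Step 4 obtains the smaller of these two errors at every threshold. By (5),
$$\frac1n\sum_k\min\{\eta,d_{lk}\}\le\frac{\sqrt\eta}{n}\sum_k\sqrt{d_{lk}}\le32\sqrt{\eta/n}. \tag{7}$$

To calibrate the scale, Step 3 uses the sign of the deficits: the largest ratios $S_{lk}/I(G_{lk})$ are the ones closest to $\gamma_l$. Projecting on the two-parameter family $\Gamma$ then reduces the variance by a factor of order $L$.

Ignoring logarithms, the regret divided by $nL$ is therefore at most
$$m+\frac{T}{mL}+T\min\Big\{\frac1{n\sqrt m},\frac1m\Big\}.$$
Choosing $m\approx\Psi$ gives the theorem.

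### 4.2 Proof Sketch of Theorem 3.3

The main task is the third term. We let the purchase probability vary by a small amount $w$ as a function of a transformed shock $u$, and compare three models:

- In the *rounded* model, customers respond to $u$ rounded to a grid of mesh $h$.
- In the *auxiliary* model, they respond to $u$ plus a shared, independent uniform noise of width $h$.
- In the *smooth* model, they respond to an increasing function of $u$, chosen to match the auxiliary model exactly at a price $p_0$.

The counts cannot separate the first two models when $h$ is small and $wh\ll n^{-1/2}$. The last two have divergence $O(h^4(p-p_0)^2)$ at price $p$. Their slopes differ by at least $cwh^2$, because in the auxiliary model part of the fluctuation does not come from the Gaussian shock.

We arrange that $p_0$ is optimal in the smooth model. A policy then pays either $nh^{-4}$ to identify the model or $nTw^2h^4$ for failing to do so. Balancing these costs subject to $wh\lesssim n^{-1/2}$ and $w\lesssim1$ gives $n\min\{(T/n)^{2/3},\sqrt T\}$.

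## 5 Discussion and Future Work

In large segments, shared Gaussian shocks supply most of the slope information that a firm would otherwise buy with experiments. Experiments are still needed to calibrate the scale, at a cost shared by all segments. They are also needed to correct for features of the valuation law that are too fine for $n$ customers to reveal.

The results rely on the Gaussian law in (2) and on stationarity. We have not optimized the logarithmic factors, and the tuning of Algorithm 1 is chosen for the analysis and has not been tested numerically. The hard instances have $\rho=0$. They determine the minimax rate over $\rho\in[0,\bar\rho]$, but do not exclude faster rates when neighboring shocks are known to be strongly correlated. A neighbor's sales then give a partial observation of a segment's own shock. Finding the optimal rate in that case remains open.

## A Organization of the Appendix

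Appendix B proves the two theorems, and Appendix C proves the propositions. Besides textbook inequalities, we use two published results.

**Fact A.1** (Chen, Dafnis and Paouris, 2015, Theorem 1). Let $\mathbf z$ be a centered Gaussian vector with unit variances and covariance at most $s\mathbf I$. For nonnegative measurable $f_l$,
$$\mathbb E\prod_lf_l(z_l)\le\prod_l\big(\mathbb Ef_l(z_l)^s\big)^{1/s}.$$

**Fact A.2** (Trefethen and Weideman, 2014, Theorem 5.1). Let $f$ be analytic in the strip $|\operatorname{Im}x|<a$ and tend to zero uniformly at infinity there. Suppose $\int_{\mathbb R}|f(x+iy)|\,dx\le A$ for all $|y|<a$. Then for every $h>0$,
$$\Big|h\sum_{j\in\mathbb Z}f(jh)-\int_{\mathbb R}f\Big|\le\frac{2A}{e^{2\pi a/h}-1}.$$

## B Detailed Proofs of Theorems 3.1 and 3.3

### B.1 Proof of Theorem 3.1

We may assume $m\le T$, since otherwise the trivial bound $\mathcal B\le nLT$ suffices. The constants in this proof do not depend on $C_0$. Because
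$$\eta\le(K\Psi)^{-1/2}\le C_0^{-1/2}, \tag{8}$$
we may take $\eta$ smaller than any of them. For a completed epoch $j$, put $\delta_j=K^2/\sqrt{N_j}$. Then $1/T\le\delta_j\le\eta$.

**Step 1: a good event.** The Legendre polynomials satisfy $|\varphi_i|\le\sqrt{2i+1}$ and $|\varphi_i'|\le i(i+1)\sqrt{2i+1}$. Hence $|\chi|$ and $|\partial_p\chi|$ are at most $K^4$.

Integration against $\chi(p,\cdot)$ and $\partial_p\chi(p,\cdot)$ returns the value and derivative at $p$ of any polynomial of degree below $K$. Apply this to the Taylor polynomial of $G_{lk}$ at $p$. By Proposition 2.3(1), the biases of $\tilde G_{lk}(p)$ and $\tilde S_{lk}(p)$ are at most
$$K^4(2\bar\gamma)^K/\sqrt{K!}\le1/T\le\eta/2 \tag{9}$$
when $C_0$ is large.

By Hoeffding's inequality, applied conditionally on the past, each of the following bounds fails with probability at most $2e^{-K^2/8}$:

- **(E1)** In the pilot, $|\tilde G_{lk}(p)-G_{lk}(p)|\le\eta$, for given $l,k$ and a given grid point $p$.
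- **(E2)** In epoch $j$, $|S^{(1)}_{lk}-S_{lk}(p_l^j)|\le\eta$, for given $l,k$.
- **(E3)** In epoch $j$, $|\hat G_{lk}-G_{lk}(p_l^j)|\le K/\sqrt{N_j}$, for given $l,k$.

Next, condition on the history $\mathcal H$ before the second experiment of epoch $j$, and put $\boldsymbol\omega=\check{\boldsymbol\gamma}-\mathbb E[\check{\boldsymbol\gamma}\mid\mathcal H]$. Then $\omega_l=m^{-1}\sum_tX_{lt}$, where the $X_{lt}$ are centered and bounded by $2K^4/a_0$. The vectors $(X_{lt})_l$ are independent over $t$. Given $\mathbf z_t$, their coordinates are independent, and the law of $X_{lt}$ depends only on $z_{lt}$.

Apply Fact A.1 with $s=4\varepsilon^{-2}$ and $f_l(z)=\mathbb E[e^{u_lX_{lt}}\mid z_{lt}=z]$. Jensen's inequality and Hoeffding's lemma then give
$$\mathbb Ee^{\sum_lu_lX_{lt}}\le\prod_l\big(\mathbb Ee^{su_lX_{lt}}\big)^{1/s}\le e^{CK^8\|\mathbf u\|^2}.$$
Fix $\boldsymbol\gamma^0\in\Gamma$ with $\|\boldsymbol\gamma^0-\boldsymbol\gamma\|_\infty\le1/T$. By a Chernoff bound, the following fails with probability at most $e^{-cK^2}$:

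- **(E4)** In epoch $j$, $\langle\boldsymbol\omega,\boldsymbol\gamma'-\boldsymbol\gamma^0\rangle\le\eta\|\boldsymbol\gamma'-\boldsymbol\gamma^0\|$, for a given $\boldsymbol\gamma'\in\Gamma$.

All these bounds hold together, in the pilot and in every completed epoch, except with probability $CnLT^3e^{-cK^2}\le1/T$. The exceptional event contributes at most $nL$ to the regret. From now on we work on its complement.

The function $I$ is concave, symmetric about $1/2$, and zero at the endpoints. Hence $|I(x)-I(y)|\le I(|x-y|)$. Also, for a standard Gaussian $z$ and the upper tail event $E$ of probability $x$, Jensen's inequality gives $e^{\lambda\mathbb E[z\mid E]}\le e^{\lambda^2/2}/x$. Optimizing over $\lambda$ yields
$$I(x)=x\,\mathbb E[z\mid E]\le x\sqrt{2\log(1/x)}. \tag{10}$$
So (E3) implies $|\hat I_{lk}-I(G_{lk}(p_l^j))|\le\delta_j$.

**Step 2: calibration.** Consider a completed epoch in which $|p_l^j-p_l^*|\le b$ for all $l$. Evaluate all functions at $p_l^j$. Propositions 2.3(2) and 2.4 give
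$$\frac1n\sum_kI(G_{lk})\ge\frac{-D_l'}{\gamma_l}\ge3a_0.$$
Since $\delta_j\le a_0$, the average of the $\hat I_{lk}$ is at least $2a_0$. Since also $\hat I_{lk}\le1$, we get $|A_l|\ge a_0n$. For $k\in A_l$,
$$\frac{S_{lk}}{\hat I_{lk}}=\gamma_l-\frac{\gamma_ld_{lk}}{\hat I_{lk}}+O(\delta_j). \tag{11}$$

By (5) and Markov's inequality, at least half of the members of $A_l$ have $d_{lk}\le C/n$. By (11) and (E2), these members satisfy
$$S^{(1)}_{lk}/\hat I_{lk}\ge\gamma_l-C(\eta+1/n).$$
By the definition of $B_l$, every member of $B_l$ satisfies the same inequality. Using (11) and (E2) again gives $d_{lk}\le C(\eta+1/n)$ on $B_l$. Therefore, by (5),
$$\frac1{|B_l|}\sum_{k\in B_l}d_{lk}\le\frac{C\sqrt{\eta+1/n}}{n}\sum_k\sqrt{d_{lk}}\le C\sqrt{\frac\eta n+\frac1{n^2}}.$$
Together with (9) and (11), this shows
$$\big|\mathbb E[\check\gamma_l\mid\mathcal H]-\gamma_l\big|^2\le C\big(\delta_j^2+\eta/n+n^{-2}\big).$$

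The definition of $\hat{\boldsymbol\gamma}$ gives $\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma^0\|^2\le2\langle\check{\boldsymbol\gamma}-\boldsymbol\gamma^0,\hat{\boldsymbol\gamma}-\boldsymbol\gamma^0\rangle$. By (E4) and Cauchy–Schwarz,
$$\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma^0\|\le2\eta+2\big\|\mathbb E[\check{\boldsymbol\gamma}\mid\mathcal H]-\boldsymbol\gamma^0\big\|.$$
Consequently,
$$\frac1L\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma\|^2\le C\Big(\delta_j^2+\frac{\eta^2}L+\frac\eta n+\frac1{n^2}\Big). \tag{12}$$

**Step 3: the gradient error.** By (E2), the interval in Step 4 of the algorithm contains $S_{lk}$. Hence
$$|\hat S_{lk}-S_{lk}|\le\min\{2\eta,\ |\hat\gamma_l\hat I_{lk}-S_{lk}|\}\le C\big(|\hat\gamma_l-\gamma_l|+\delta_j+\min\{\eta,d_{lk}\}\big).$$
Let $e_l=\hat g_l-r_l'(p_l^j)$. By (4), (E3) and the first inequality above, $|e_l|\le3\eta$. We claim that
$$\frac1L\sum_le_l^2\le C(\delta_j^2+H),\qquad H:=\frac{\eta^2}L+\min\Big\{\frac\eta n,\eta^2\Big\}. \tag{13}$$
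If $\eta\ge1/n$, this follows from the second inequality above, (7) and (12). If $\eta<1/n$, it follows from $|e_l|\le3\eta$.

**Step 4: summing the regret.** By (E1) and Assumption 2.2, $\kappa(p_l^1-p_l^*)^2\le2\eta+M/T\le(2+M)\eta$. So $|p_l^1-p_l^*|\le b$.

Whenever $|p_l^j-p_l^*|\le b$, we have $r_l'(p_l^j)=-\lambda(p_l^j-p_l^*)$ for some $\lambda\in[\kappa,M]$. Since projection is nonexpansive,
$$|p_l^{j+1}-p_l^*|\le(1-\theta)|p_l^j-p_l^*|+|e_l|/M. \tag{14}$$
We may assume $3\eta\le\kappa b$. Induction then shows that all iterates stay within $b$ of their optima, so (13) holds in every completed epoch.

Put $\nu_j=m(1+\theta)^j$ and $E_j=\sum_l(p_l^j-p_l^*)^2$. Squaring (14) and using convexity gives $E_{j+1}\le(1-\theta)E_j+C\sum_le_l^2$. Thus
$$\nu_{j+1}E_{j+1}\le(1-\theta^2)\nu_jE_j+CL(K^4+\nu_jH). \tag{15}$$
There are at most $CK$ epochs, and the $\nu_j$ of the completed epochs sum to at most $T$. Summing (15) over the completed epochs gives
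$$\sum_j\nu_jE_j\le CL(m+K^5+TH),$$
where the left side includes the last, possibly incomplete, epoch.

Since $r_l(p_l^*)-r_l(p)\le M(p-p_l^*)^2/2$, the periods in Step 1 of the algorithm cost at most $Cn\sum_j\nu_jE_j$. The experiments cost at most $CnLKm$. Finally, (8) and the definition of $\Psi$ give
$$TH\le\frac{T}{L\Psi}+\min\Big\{\frac{T}{n\sqrt\Psi},\frac T\Psi\Big\}\le2\Psi.$$
Hence $\mathcal B\le CK^{12}nL\Psi$.

With a known scale vector, Step 2 of this proof is unnecessary and $H$ has no term $\eta^2/L$. The same calculation then applies with $\Psi_0$ in place of $\Psi$. ∎

### B.2 Proof of Theorem 3.3

All instances have $\rho=0$ and $\tau=1$. The segments are then independent, and $\gamma_l=\gamma$.

We verify Assumption 2.2 through the following observation. Let $r_*(p)$ be a positive multiple of $p\,\bar\Phi(a_1+a_2p)$, with $a_2>0$ and $r_*'(1/2)=0$. Since $(\log r_*)''<0$, its unique maximizer is $1/2$, and $r_*''(1/2)<0$. Any function sufficiently close to $r_*$ in $C^2[0,1]$ is uniformly strongly concave on a fixed neighborhood of $1/2$ and has its maximum there. Outside that neighborhood, it lies below its maximum by a fixed amount. It therefore satisfies Assumption 2.2 with a constant depending only on $r_*$. We use two such curves $r_*$, and let $\kappa_0$ be the smaller of their constants.

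**Lemma B.1.** *Consider two instances $i=0,1$ on $L'$ independent segments, satisfying Assumption 2.2. Suppose every segment has optimal price $p^{*i}$ in instance $i$, and $|p^{*0}-p^{*1}|\ge\delta$. Suppose a third model with independent segments has the following two properties.*

1. *At price $p$, the Kullback–Leibler divergence from the law of one count in instance $0$ to its law in the third model is at most $\Lambda(p-p^{*0})^2$.*
2. *Under every policy, the laws of the full history in the third model and in instance $1$ are within total variation distance $1/4$.*

*Then every policy has $\mathcal B_0+\mathcal B_1\ge(n\kappa/8)\min\{\Lambda^{-1},L'T\delta^2\}$.*

*Proof.* Put $Z_i=\sum_{l,t}(p_{lt}-p^{*i})^2$, so that $\mathcal B_i\ge n\kappa\,\mathbb E_iZ_i$. If $\mathbb E_0Z_0\ge1/(8\Lambda)$, we are done. Otherwise, the chain rule and Pinsker's inequality put the histories of instance $0$ and the third model within distance $1/4$. The histories of the two instances are then within distance $1/2$. Since $Z_0+Z_1\ge L'T\delta^2/2$ pointwise, we obtain $\mathbb E_0Z_0+\mathbb E_1Z_1\ge L'T\delta^2/4$. ∎

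#### B.2.1 The terms $n\sqrt{LT}$ and $nL$

Let $F_l=N(\mu+\gamma/2,1)$ for all $l$. Given the shock $z$, the purchase probability is $\Phi(z+\mu-\gamma(p-1/2))$. Therefore
$$r(p)=p\,\Phi\Big(\frac{\mu-\gamma(p-1/2)}{\sqrt2}\Big),\qquad r'(1/2)=\Phi(\mu/\sqrt2)-\frac{\gamma}{2\sqrt2}\phi(\mu/\sqrt2).$$
The ratio $\Phi/\phi$ increases strictly from $0$ to $\infty$. So we can fix $\mu$ such that $r'(1/2)=0$ when $\gamma=\underline\gamma$. This is instance $0$.

Instance $1$ has the same $\mu$ and $\gamma=\underline\gamma+\delta$, where $\delta=c(LT)^{-1/4}$ with $c$ small. Both instances are admissible. In instance $1$, $|r'(1/2)|\ge c\delta$ and $|r''|\le M$, so the optimal price is at least $c\delta$ away from $1/2$.

In both instances, the count is generated by the same rule from the Gaussian variable $z+\mu-\gamma(p-1/2)$. The divergence of one count is thus at most $\delta^2(p-1/2)^2/2$, whatever the value of $n$. Lemma B.1, with instance $1$ as the third model, gives $\sup\mathcal B\ge cn\sqrt{LT}$.

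For the term $nL$, keep $\gamma=\underline\gamma$ and change $\mu$ by a small fixed amount. The optimal price changes by a fixed amount, while the first-period prices have the same law in both instances. The first period alone gives $\sup\mathcal B\ge cnL$.

#### B.2.2 The third term

**Construction.** Consider one segment with known $\gamma=\underline\gamma$. Choose $z_0$ such that $\bar\Phi(z_0)/\phi(z_0)=\gamma/2$. The parameters $w\in(0,1/4]$, $h\in(0,1]$ and $p_0\in(0,1)$ are specified below. For a price $p$, write $\Delta=\gamma(p-p_0)$, so that $|\Delta|\le\bar\gamma$.

Call a period *active* if $z>z_0+\Delta$. In an inactive period nobody buys. In an active period, put $u=\log(z-z_0-\Delta)$. This variable has the sub-probability density
$$f_\Delta(u)=e^u\phi(e^u+z_0+\Delta)=f_0(u)\exp\{-\Delta(e^u+z_0)-\Delta^2/2\}. \tag{16}$$
Let $V$ be independent and uniform on $[-h/2,h/2]$, and put $\bar f_\Delta(x)=\mathbb Ef_\Delta(x-V)$. Let $\psi$ be the increasing bijection of $\mathbb R$ that carries $f_0$ to $\bar f_0$.

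In an active period the count is $\mathrm{Binomial}(n,Q(X))$, where $Q(x)=\frac12+w\tanh x$ and
$$X=\begin{cases}\psi(u)&\text{in instance }0,\\ h\lfloor u/h+1/2\rfloor&\text{in instance }1,\\ u+V&\text{in the auxiliary model.}\end{cases}$$
In instances $0$ and $1$, the purchase probability is a nondecreasing, right-continuous function of $z-\gamma p$ that vanishes near $-\infty$. Both are therefore of the form (3).

Write $\mathsf D_0,\mathsf D_1,\mathsf D_{\rm a}$ for the three demands as functions of $\Delta$. They do not depend on $p_0$. Each has the form $\int\pi(x)\phi(x+z_0+\Delta)\,dx$ with $|\pi(x)-\frac12\mathbf 1\{x>0\}|\le w$. Each is thus within $O(w)$ of $\frac12\bar\Phi(z_0+\Delta)$ in $C^2$. Set
$$p_0=-\frac{\mathsf D_0(0)}{\gamma\,\mathsf D_0'(0)}=\frac12+O(w).$$
The revenue curves are then within $O(w)$ of $r_*(p)=\frac12p\,\bar\Phi(z_0+\gamma(p-1/2))$ in $C^2[0,1]$, and $r_*'(1/2)=0$. Hence there is a constant $w_0\le1/4$ such that both instances satisfy Assumption 2.2 when $w\le w_0$. In instance $0$, the price $p_0$ is a critical point in the region of strong concavity, so it is optimal.

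For Steps 1–3, assume that $T$ exceeds a large constant and that
$$h\log T\le\min\{1,\ 1/(w\sqrt n)\}. \tag{17}$$

**Step 1: rounding is indistinguishable from noise.** For $A\subseteq\{0,\dots,n\}$, put
$$g(x)=\sum_{k\in A}\binom nkQ(x)^k(1-Q(x))^{n-k}.$$
In instance $1$, the event $X=jh$ has probability $h\bar f_\Delta(jh)$. So the probabilities of $\{Y\in A\}$ in instance $1$ and the auxiliary model differ by
$$h\sum_jg(jh)\bar f_\Delta(jh)-\int g\bar f_\Delta.$$

Let $a=\frac12\min\{1,1/(w\sqrt n)\}$. For real $x$ and $|y|<a$, we have $|\operatorname{Re}\tanh(x+iy)|\le1$ and $|\operatorname{Im}\tanh(x+iy)|\le\tan|y|\le2a$. On this strip, $\operatorname{Re}Q\in[1/4,3/4]$, and so
$$|g|\le(|Q|+|1-Q|)^n\le\big(1+4(\operatorname{Im}Q)^2\big)^n\le e^{16nw^2a^2}\le e^4.$$
Since $\cos2y>1/2$, we also have $|f_\Delta(x+iy)|\le\exp(x-e^{2x}/4+Ce^x)$. Thus $g\bar f_\Delta$ satisfies the hypotheses of Fact A.2 with a constant bound on its integrals.

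By (17), $2\pi a/h\ge\pi\log T$. Therefore, for the laws of one count at any $|\Delta|\le\bar\gamma$,
$$\mathrm{TV}(\text{instance }1,\ \text{auxiliary})\le CT^{-3}. \tag{18}$$
Coupling period by period shows that the full histories are within distance $CT^{-2}\le1/4$.

**Step 2: the price $p_0$ is uninformative.** Put $y=y(x)=\psi^{-1}(x)$. Let $\mathbb E_x$ denote expectation over $u$ with density proportional to $f_0$ on $[x-h/2,x+h/2]$. By (16), the log ratio of the density of $X$ in the auxiliary model to its density in instance $0$ is
$$\lambda(x)=\log\mathbb E_x\exp\{-\Delta(e^u-e^y)\}.$$
Inactive periods have the same probability in both models, and we set $\lambda=0$ on them.

Let $\mathsf F$ be a primitive of $f_0$. The definition of $\psi$ says that $\mathsf F(y)=\mathbb E\mathsf F(x-V)$, so $|y-x|\le h/2$. We claim that
$$|y-x|+|\mathbb E_xu-x|\le Ch^2(1+e^{2x}). \tag{19}$$
On $[x-h/2,x+h/2]$, the derivative $(\log f_0)'(u)=1-e^u(e^u+z_0)$ is bounded in absolute value by $B=C(1+e^{2x})$. If $hB\ge1$, then (19) holds because its left side is at most $h$. If $hB<1$, then on this interval $f_0(u)=f_0(x)(1+O(hB))$ and $f_0(u)\ge f_0(x)/e$. By the symmetry of the interval,
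$$\mathbb E_xu-x=O(h^2B),\qquad \mathsf F(y)-\mathsf F(x)=\mathbb E[\mathsf F(x-V)-\mathsf F(x)]=O(h^2Bf_0(x)).$$
These estimates prove (19).

Expanding the exponential around $x$ and using (19) gives $|\mathbb E_x(e^u-e^y)|\le Ch^2(1+e^{3x})$. Also, $|e^u-e^y|\le Che^x$ on the interval. Jensen's inequality and Hoeffding's lemma now give
$$|\lambda(x)|\le|\Delta|\,|\mathbb E_x(e^u-e^y)|+C\Delta^2h^2e^{2x}\le C|\Delta|h^2(1+e^{3x}).$$
The pointwise bound on $e^u-e^y$ also gives $|\lambda(x)|\le Ce^x$.

In instance $0$, $e^X\le2e^u\le2|z|+C$, which has Gaussian tails. Since $\mathbb E_0e^\lambda=1$, the divergence between the laws of $X$ is
$$\mathbb E_0[e^\lambda-1-\lambda]\le\mathbb E_0[\lambda^2e^{|\lambda|}]\le Ch^4(p-p_0)^2. \tag{20}$$
By data processing, the same bound holds for the count.

**Step 3: the optimal prices differ.** In this step, expectations are taken at $\Delta=0$ and restricted to active periods. The variables $\psi(u)$ and $u+V$ have the same law, so $\mathsf D_0(0)=\mathsf D_{\rm a}(0)$. Differentiating (16) gives
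$$\begin{aligned}\mathsf D_{\rm a}'(0)-\mathsf D_0'(0)&=\mathbb E\big[(e^u+z_0)\{Q(\psi(u))-Q(u+V)\}\big]\\&=\int Q'(x)\,\mathbb E\big[(e^u-e^{y(x)})\big(\mathbf 1\{u>y(x)\}-\mathbf 1\{u+V>x\}\big)\big]\,dx.\end{aligned}$$
We could replace $z_0$ by $-e^{y(x)}$ because the two indicators have the same expectation.

The expression inside the last expectation equals $|e^u-e^{y(x)}|$ when the indicators disagree, and zero otherwise. Given $u$ with $|u-x|\le h/4$, they disagree with probability at least $1/4$. For $|x|\le1$, the expectation is therefore at least
$$\frac14\int_{x-h/4}^{x+h/4}|e^u-e^{y(x)}|f_0(u)\,du\ge ch^2.$$
Since $Q'\ge0$ everywhere and $Q'\ge cw$ on $[-1,1]$, we obtain $\mathsf D_{\rm a}'(0)-\mathsf D_0'(0)\ge cwh^2$.

By (18), $|\mathsf D_1-\mathsf D_{\rm a}|\le CT^{-3}$ for $|\Delta|\le\bar\gamma$. Both functions have bounded second derivatives. A difference quotient with step $T^{-3/2}$ therefore gives $|\mathsf D_1'(0)-\mathsf D_{\rm a}'(0)|\le CT^{-3/2}$.

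It follows that the revenue in instance $1$ has derivative at least $cwh^2-CT^{-3/2}$ at $p_0$. Its second derivative is bounded by $M$, so
$$|p^{*1}-p_0|\ge cwh^2-CT^{-3/2}. \tag{21}$$

**Step 4: choice of parameters.** Take
$$w=w_0\min\Big\{1,\Big(\frac{T}{n^4\log^8T}\Big)^{1/6}\Big\},\qquad h=(w\sqrt T)^{-1/4}.$$
Then
$$w\sqrt T=w_0\min\Big\{\sqrt T,\Big(\frac{T}{n\log^2T}\Big)^{2/3}\Big\},\qquad wh=w^{3/4}T^{-1/8}\le\frac1{\sqrt n\log T}.$$

If $T$ is bounded by a constant, or if $w\sqrt T<\log^4T$, then $\min\{(T/n)^{2/3},\sqrt T\}\le C\log^6(3T)$. The bound $cnL$ from B.2.1 already covers these cases.

Otherwise $h\le1/\log T$, so (17) holds. Moreover $wh^2\ge T^{-1/2}$, so the right side of (21) is at least $cwh^2$. Lemma B.1, together with (18), (20) and (21), yields
$$\mathcal B_0+\mathcal B_1\ge cn\min\{h^{-4},Tw^2h^4\}=cn\,w\sqrt T.$$

Finally, assign instance $0$ or $1$ to each of the $L$ segments independently and uniformly. From the viewpoint of one segment, all the others can be simulated by independent randomization. The one-segment bound therefore applies to each segment, and the average total regret is at least $cnLw\sqrt T$. This proves the third term, with $\beta,\tau,\rho$ known. The maximum of the three lower bounds is at least a third of their sum, which completes the proof. ∎

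## C Proofs of the Remaining Results

### C.1 Proof of Proposition 2.3

(1) By (3), $G_{lk}(p)=\int\pi(x)\phi(x+\gamma_lp)\,dx$ for a function $\pi$ with values in $[0,1]$. The $j$th Hermite polynomial has $L^2(\phi)$ norm $\sqrt{j!}$, so $\int|\phi^{(j)}|\le\sqrt{j!}$. This gives the bound on $G_{lk}^{(j)}$. The bounds on the derivatives of $r_l$ follow from the product rule.

(2) Assumption 2.2 gives $r_l'(p_l^*)=0$ and $r_l''(p_l^*)\le-2\kappa$. Applied at the endpoint of $[0,1]$ farther from $p_l^*$, it also gives $r_l(p_l^*)\ge\kappa/4$. Hence $-D_l'(p_l^*)=D_l(p_l^*)/p_l^*\ge\kappa/4$. The bounds on $r_l'''$ and $D_l''$ now give $b$.

(3) We have $(\mathbf I-\rho\mathbf W)^{-2}\preceq\varepsilon^{-2}\mathbf I$ and $v_l\ge1/2$, which gives the covariance bound. The resolvent identity gives $|v_l(\rho)-v_l(\rho')|\le\varepsilon^{-2}\|\mathbf W\|\,|\rho-\rho'|$. Thus each $\gamma_l$ is a $C$-Lipschitz function of $(\gamma,\rho\|\mathbf W\|)$, which ranges over a bounded rectangle. A grid of mesh $c/T$ gives $\Gamma$. ∎

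### C.2 Proof of Proposition 2.4

Drop the index $l$ except on $\gamma_l$. Let $\zeta_{(1)}\le\dots\le\zeta_{(n)}$ be the ordered customer thresholds, and put $R_k=\bar\Phi(\zeta_{(k)}+\gamma_lp)$. At least $k$ customers buy exactly when $z\ge\zeta_{(k)}+\gamma_lp$. Hence $G_k=\mathbb ER_k$ and $S_k=\gamma_l\,\mathbb EI(R_k)$. By the concavity of $I$,
$$d_k=I(\mathbb ER_k)-\mathbb EI(R_k)\ge0.$$

We have $I''=-1/I$. Concavity also gives $I(u)\ge\sqrt{2/\pi}\min\{u,1-u\}\ge\sqrt{2/\pi}\,u(1-u)$. Therefore the function
$$I(u)+\sqrt{\pi/2}\,\{u\log u+(1-u)\log(1-u)\}$$
is convex on $[0,1]$. Write $\mathrm{Ent}(X)=\mathbb E[X\log X]-\mathbb EX\log\mathbb EX$. Jensen's inequality gives
$$d_k\le\sqrt{\pi/2}\,\{\mathrm{Ent}(R_k)+\mathrm{Ent}(1-R_k)\}. \tag{22}$$

Next, let $g\ge0$ be a bounded random variable and $x\ge0$ a number. We claim that
$$\mathrm{Ent}(g^2)\le16\|g-x\|_4^2. \tag{23}$$
Put $s=\|g-x\|_4$ and $a=x+s$. We may assume $s>0$. Then $\|g-a\|_4\le2s$ and $\|g+a\|_4\le2a$. Using $\log t\le t-1$ for the first two inequalities and Cauchy–Schwarz for the last,
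$$\mathrm{Ent}(g^2)\le\mathbb E\Big[g^2\log\frac{g^2}{a^2}-g^2+a^2\Big]\le\frac{\mathbb E(g^2-a^2)^2}{a^2}\le16s^2.$$

Now let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of an i.i.d. sample from any distribution function $F$ on $[0,1]$. Put $x_k=\inf\{x\ge0:nF(x)\ge k\}$. Then
$$|X_{(k)}-x_k|=\int_0^1\big|\mathbf 1\{X_{(k)}\le x\}-\mathbf 1\{nF(x)\ge k\}\big|\,dx.$$
The event $X_{(k)}\le x$ says that a $\mathrm{Binomial}(n,F(x))$ variable is at least $k$. By Hoeffding's inequality, the two indicators disagree with probability at most $\exp\{-2(k-nF(x))^2/n\}$. Minkowski's integral inequality gives
$$\sum_k\|X_{(k)}-x_k\|_4\le\int_0^1\sum_ke^{-(k-nF(x))^2/(2n)}\,dx\le1+\sqrt{2\pi n}. \tag{24}$$

Up to reversal of the index, both $(\sqrt{R_k})_k$ and $(\sqrt{1-R_k})_k$ are order statistics of i.i.d. samples in $[0,1]$. Combining (22)–(24) gives
$$\sum_k\sqrt{d_k}\le8(\pi/2)^{1/4}\big(1+\sqrt{2\pi n}\big)\le32\sqrt n.\qquad∎$$

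### C.3 Proof of Proposition 3.2

Let $\hat G$ be an empirical frequency from $N$ trials with success probability $G\in(0,1)$, and put $x=\min\{G,1-G\}$. By concavity, $|I(\hat G)-I(G)|\le|\hat G-G|\,I(x)/x$. Then (10) gives
$$\mathbb E\{I(\hat G)-I(G)\}^2\le\frac{2x\log(1/x)}{N}\le\frac1N.$$
The same bound is trivial when $G\in\{0,1\}$. Since $d_{lk}\le1$, inequality (5) gives $n^{-1}\sum_kd_{lk}\le32/\sqrt n$. The gradient error therefore satisfies $\mathbb Ee_l^2\le C(1/N_j+1/n)$.

Condition (6) makes (14) valid on all of $[0,1]$. In the notation of Appendix B.1, with $m=1$,
$$\nu_{j+1}\mathbb EE_{j+1}\le(1-\theta^2)\nu_j\mathbb EE_j+CL(1+\nu_j/n).$$
Summing over the $O(\log(2T))$ epochs gives $\mathcal B\le CnL\{\log(2T)+T/n\}$. ∎

For the remark after the proposition, suppose $F_l$ has a log-concave density. Then $D_l$ is log-concave, so $\lambda=-D_l'/D_l$ is nondecreasing, with $\lambda(p_l^*)=1/p_l^*$. Since $r_l'(p)=D_l(p)(1-p\lambda(p))$,
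$$r_l'(p)(p_l^*-p)\ge D_l(p)\frac{(p-p_l^*)^2}{p_l^*}\ge D_l(1)(p-p_l^*)^2.$$
This gives (6), and integration gives Assumption 2.2 with $\kappa=D_l(1)/2$.

### C.4 Proof of Proposition 3.4

Use the two Gaussian instances of B.2.1 with $\delta=cT^{-1/4}$. An unpooled policy induces a one-segment policy in each segment. By Lemma B.1 with $L'=1$, its two regrets in each segment sum to at least $cn\sqrt T$. Summing over the segments proves the first claim.

If the scales are unrelated, assign these two instances to the segments independently and uniformly. The simulation argument at the end of B.2.2 reduces any policy to a one-segment policy in each segment. The same bound follows. ∎
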